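\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\done}{\hfill$\square$}

\title{Which priors make every posterior predictive rule admissible?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Under a positive proper prior and continuous risks, a Bayes prediction rule is admissible whatever the loss. This note determines how far that guarantee extends to improper priors. In an arbitrary model, almost admissibility for all predictands and all bounded losses is equivalent to a minimum cut condition. In the normal model with an independent future observation, and for priors whose local mass varies at most exponentially, admissibility for all bounded losses is equivalent to Brown's variational condition with an added Hessian term. The same condition covers the usual unbounded point prediction losses, and no convexity, smoothness or uniqueness is needed. It fails for Stein's harmonic prior. Finally, the flat prior in a location family has the guarantee if and only if the family is one-dimensional and normal.
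\end{abstract}

\section{Introduction and Motivation}
A posterior predictive distribution is often reported before anyone knows which loss will be applied to it. Theorem 2 of [Gopalan] supports this practice: if the prior is proper and positive and risks are continuous, the resulting rule is admissible for any loss with finite Bayes risk. Default priors, however, are usually improper. The aim here is to replace propriety by conditions that are necessary as well as sufficient.

Earlier criteria for improper priors restrict the loss. [Brown 1971] tied admissibility for a normal mean under squared error to the recurrence of a diffusion. Kullback--Leibler prediction is treated by [Brown, George and Xu], and recently by [Takanashi and McAlinn] and [Li and Komaki]. [Brown 1966] and [Brown and Fox] allow general invariant losses under regularity conditions, while [Blackwell] and [Farrell] show that ties among best invariant estimators can destroy admissibility. The closest work is [Eaton], where recurrence of a Markov chain is shown to suffice for almost admissibility in all \emph{quadratically regular} problems, including certain prediction problems. The general characterizations of [Stein 1955] and [Duanmu, Roy and Schrittesser] concern one rule and one loss at a time.

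Three results are proved. Theorem 1 gives the exact condition on the prior in an arbitrary model, and contains the theorem of [Gopalan]. Theorem 2, the main result, gives the exact condition for predicting an independent normal observation. Its key step is that, on average over the data, every bounded loss in this model has the curvature of a quadratic loss. For a prior on a normal mean in $\R^d$ with tails $|\theta|^{-\beta}$, the conditions compare as follows.
\begin{center}
\begin{tabular}{lll}
Guarantee & Range & Source\\ \hline
any loss with finite Bayes risk, proper prior & $\beta>d$ & [Gopalan]\\
all bounded losses, all predictands (almost admissibility) & exactly $\beta>d-1$ & Theorem 1\\
all bounded or tempered losses, independent normal future & exactly $\beta>d-2$ & Theorem 2\\
squared error & exactly $\beta\ge d-2$ & [Brown 1971]
\end{tabular}
\end{center}
The boundary $\beta=d-2$ contains the flat prior in the plane and Stein's harmonic prior. Thus recurrence does not suffice once the loss is arbitrary, even when the rule is unique. Theorem 3 settles the case of the flat prior for every location density, with no moment or smoothness assumption.

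\section{Definitions and Assumptions}
All sets and functions are measurable. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors. The closed ball is $\Ball(x,\rho)$, and $\varphi_s$ is the $N_d(0,s^2I)$ density. Matrices carry the Frobenius norm and inner product $H:H'$.

\paragraph{Definition 1:} The data $X\in\R^M$ have law $P_\theta$, $\theta\in\Theta\subseteq\R^d$. A \textit{predictand} $Y$ is specified by its conditional law given $(\theta,X)$. The prior $\nu$ and the marginal $m=\int P_\theta\,\nu(d\theta)$ are assumed $\sigma$-finite, so that
\[
\mu(d\theta,dx)=\nu(d\theta)P_\theta(dx)=m(dx)Q_x(d\theta)
\]
for a probability kernel $Q_x$, the posterior. Expectation under $Q_x$ is written $E_x$.

\paragraph{Definition 2:} A \textit{loss} is a function $L(a,y)\in[0,\infty)$, where the action $a$ ranges over a measurable space of points, regions, densities or other objects. Put $\ell(\theta,x,a)=E[L(a,Y)\mid\theta,x]$. A rule $\delta$ has \textit{prediction risk} $R(\theta,\delta)=\int\ell(\theta,x,\delta(x))P_\theta(dx)$. It is \textit{admissible} if $R(\cdot,\delta')\le R(\cdot,\delta)$ everywhere implies equality everywhere. It is \textit{almost admissible} if this holds with ``$\nu$-almost everywhere'' in both places.

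\paragraph{Definition 3:} The \textit{posterior predictive risk} is $v_a(x)=E_x\ell(\theta,x,a)$, and $V(x)=\inf_av_a(x)$. A \textit{posterior predictive rule} satisfies $v_{\delta(x)}(x)=V(x)$ for $m$-almost all $x$. Uniqueness is understood up to $m$-null sets.

\paragraph{Definition 4:} For $A\subseteq\Theta$ and $B\subseteq\R^M$, the \textit{cut} $\partial(A,B)=(A\times B^c)\cup(A^c\times B)$ is the event that $X\in B$ is a wrong guide to $\theta\in A$. Condition \textbf{(C1)} is that there are sets $A_n,B_n$ with
\[
\nu(A_n)<\infty,\qquad 1_{A_n}\to1\ \ \nu\text{-a.e.},\qquad \mu(\partial(A_n,B_n))\to0 .
\]

\paragraph{Definition 5:} In the \textit{normal model}, $\Theta=\R^d$, and $X\sim N_d(\theta,I)$ and $Y\sim N_d(\theta,\tau^2I)$ are independent given $\theta$, with $\tau>0$ known. Here $\ell=\ell(\theta,a)$, and $m$ also denotes the density $\varphi_1*\nu$. The prior is \textit{moderate} if it has full support and, for some $b,K>0$,
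\[
\nu(\Ball(x,b))\le K\nu(\Ball(x',b))<\infty\qquad\text{whenever }|x-x'|\le1 .
\]
Atoms and integrable poles are allowed, and no symmetry is required. Write $\En(w)=|\nabla w|^2+|\nabla^2w|$. Condition \textbf{(C2)} is that there are smooth, compactly supported $w_n:\R^d\to[0,1]$ with
\[
w_n\to1\ \ \text{a.e.},\qquad \int\En(w_n)\,m\,dx\to0 .
\]
Without the Hessian term, this is the variational form of the recurrence condition in [Brown 1971].

\paragraph{Definition 6:} A loss is \textit{tempered} if $\sup_y\inf_aL(a,y)<\infty$ and
\[
1+L(a,y)\le Ce^{C|y-y'|}\,(1+L(a,y'))\qquad\text{for all }a,y,y' .
\]
Every bounded loss is tempered. So are $|a-y|^p$ for $p>0$, quantile losses, the LINEX loss and the interval score.

\section{Theorems}
\paragraph{Theorem 1:} Consider any model as in Definition 1.
\begin{itemize}
\item[(a)] Let $\delta$ be a posterior predictive rule, and let $\ell(\theta,x,a)\le W(\theta,x)\le\infty$ for all $a$. Suppose that $1_{A_n}\to1$ $\nu$-a.e., $\int_{A_n}R(\theta,\delta)\,d\nu<\infty$, and $\int_{\partial(A_n,B_n)}W\,d\mu\to0$. Then $\delta$ is almost admissible. It is admissible if, in addition, risks are continuous and $\nu$ has full support.
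\item[(b)] Condition (C1) holds if and only if, for all predictands and all bounded losses, every posterior predictive rule is almost admissible. If (C1) fails, there is a binary predictand whose posterior predictive rule under 0--1 loss is unique and inadmissible.
\end{itemize}
Theorem 2 of [Gopalan] is the case $A_n=\Theta$, $B_n=\R^M$ of (a), where the cut is empty. (The proof uses only that $v_{\delta(x)}(x)\le v_{\delta'(x)}(x)$ a.e.\ for each rule $\delta'$, which is true of any minimizer of a finite Bayes risk.) The converse in (b) is a max-flow min-cut argument in the spirit of [Ford and Fulkerson]. The conflict it produces between posterior and sampling averages is related to those in [Stone], [Heath and Sudderth] and [Druilhet and Saint Loubert Bi\'e].

\paragraph{Proof:} (a) Suppose $R(\cdot,\delta')\le R(\cdot,\delta)$ a.e. For large $n$, the losses of both rules are $\mu$-integrable on $A_n\times\R^M$ and on the cut, hence on $\Theta\times B_n$. The difference $\ell(\theta,x,\delta(x))-\ell(\theta,x,\delta'(x))$ has a nonpositive integral over $\Theta\times B_n$. The cut is the symmetric difference of these two rectangles, so
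\[
0\le\int_{A_n}\{R(\theta,\delta)-R(\theta,\delta')\}\,d\nu\le\int_{\partial(A_n,B_n)}W\,d\mu\to0 .
\]
By Fatou's lemma the risks agree a.e. With continuity and full support they agree everywhere.

(b) Sufficiency is (a) with constant $W$. Suppose (C1) fails, and fix a finite measure $\nu_0=f_0\nu$ with $0<f_0\le1$. There is $c>0$ such that $\mu(\partial(A,B))+\nu_0(A^c)\ge c$ whenever $\nu(A)<\infty$, since otherwise the Borel--Cantelli lemma would give (C1). For $u\in L^1(\nu)$ and $v\in L^1(m)$, apply this to $A=\{u>t\}$, $B=\{v>t\}$ and integrate over $0<t<1$:
\[
\int|u(\theta)-v(x)|\,d\mu+\int(1-u)^+d\nu_0\ge c .
\]
Hence, in $L^1(\mu)\times L^1(\nu_0)$, the point $(0,1)$ has positive distance from the convex cone of pairs $(u-v,u-h)$ with $h\ge0$. The Hahn--Banach theorem gives bounded $\psi_0(\theta,x)$ and $\rho_0(\theta)$ with
\[
\int\psi_0\,(u-v)\,d\mu+\int\rho_0\,(u-h)\,d\nu_0\le0<\int\rho_0\,d\nu_0
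\]
for all such $u,v,h$. Let $P$ and $Q$ denote integration over $P_\theta(dx)$ and $Q_x(d\theta)$. Varying $h$, $v$ and $u$ shows that $\rho=\rho_0f_0$ may be taken nonnegative, is not $\nu$-null, and satisfies $Q\psi_0=0$ and $P\psi_0=-\rho$ a.e.

To remove ties, put $\sigma=\sum_{k\ge0}2^{-k}(PQ)^k\rho$, so that $\sigma=\rho+\frac12PQ\sigma$, and let $B=\{Q\sigma>0\}$. If $\sigma(\theta)=0$, then $\rho(\theta)=0$ and $P_\theta(B)=0$. If $x\notin B$, then $\sigma=0$ $Q_x$-a.e. So the events $\sigma(\theta)>0$ and $x\in B$ agree $\mu$-a.e. It follows that the bounded function
\[
\psi(\theta,x)=1_B(x)\{\psi_0(\theta,x)+\tfrac34\sigma(\theta)-\tfrac12Q\sigma(x)\}
\]
satisfies $P\psi=-\sigma/4$ and $Q\psi=Q\sigma/4$ a.e. Set $\psi=0$ for those $\theta$ where the first identity fails, and rescale so that $|\psi|\le1$.

Let $Y\in\{0,1\}$ equal $0$ with probability $(1+\psi(\theta,x))/2$ if $x\in B$, and with probability one otherwise. Since $Q\psi>0$ a.e.\ on $B$, the unique posterior predictive rule is $\delta\equiv0$. The rule $1_B$ has risk $R(\theta,\delta)+P\psi(\theta)$. This is never larger, and it is smaller on a set of positive prior mass. \done

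\medskip
The predictand just constructed may depend on $X$ given $\theta$. For an independent normal future the answer changes. Two lemmas are needed.

\paragraph{Lemma 1:} Let $\nu$ be moderate and fix $s>0$. Put $m_s=\varphi_s*\nu$ and $q_x(\theta)=\varphi_s(x-\theta)/m_s(x)$. Let $t(x)$ and $\Sigma(x)$ be the mean and covariance of the probability $q_x\nu$. Then $m_s(x)\asymp m(x)\asymp\nu(\Ball(x,b))$, and for every $\lambda>0$,
\begin{equation}\label{mod}
m(x)\le Ce^{C|x-x'|}m(x'),\qquad \sup_x\int e^{\lambda|\theta-x|}q_x\,d\nu<\infty,\qquad cI\le\Sigma(x)\le CI .
\end{equation}
With derivatives taken in $x$,
\begin{equation}\label{der}
\nabla q_x=s^{-2}(\theta-t)q_x,\qquad \nabla t=s^{-2}\Sigma,\qquad \nabla^2q_x=s^{-4}\{(\theta-t)(\theta-t)^T-\Sigma\}q_x .
\end{equation}

\paragraph{Proof:} Put $n(x)=\nu(\Ball(x,b))$, so that $n(x')\le K^{1+|x-x'|}n(x)$. Covering $\R^d$ by balls of radius $b$ centered on a fixed lattice translated by $x$ gives $\int e^{\lambda|\theta-x|}\varphi_s(x-\theta)\,d\nu\le C_\lambda n(x)$. Also $m_s(x)\ge cn(x)$. These bounds prove everything up to \eqref{mod}, apart from $\Sigma\ge cI$. For a unit vector $e$, each ball $\Ball(x\pm2be,b)$ has probability at least $c$, and $e\cdot\theta$ differs by at least $2b$ between them. This gives $\Sigma\ge cI$. Differentiation under the integral gives \eqref{der}. \done

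\medskip
The next lemma replaces any curvature assumption on the loss. It rests on the familiar semiconcavity of an infimum of uniformly smooth functions.

\paragraph{Lemma 2:} Consider the normal model with a moderate prior and a tempered loss. Let $\delta$ be a posterior predictive rule and $\delta'$ any rule. There are constants $\lambda,\Lambda$ and a function $\psi$ such that, for almost all $x$ and all $\theta$,
\[
\psi(\theta,x)\le\ell(\theta,\delta'(x))-\ell(\theta,\delta(x)),\qquad|\psi(\theta,x)|\le Ce^{\lambda|\theta-x|} .
\]
The function $r(x)=E_x\psi(\theta,x)$ is nonnegative, and is at least $1$ where $v_{\delta'(x)}(x)>\Lambda$. The posterior covariance $F(x)=E_x[(\theta-E_x\theta)\psi(\theta,x)]$ satisfies
\begin{equation}\label{margin}
\Big(\int_I|F|\,dx\Big)^2\le C\int_Ir\,dx\qquad\text{for every axis-parallel unit cube }I .
\end{equation}

\paragraph{Proof:} Averaging Definition 6 and using \eqref{mod} with $s=1$ gives $1+\ell(\theta,a)\asymp1+L(a,\theta)$ and $1+v_a(x)\asymp1+L(a,x)$. So $V$ is bounded and, for some $\lambda,c_0>0$,
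\begin{equation}\label{temp}
c_0e^{-\lambda|\theta-x|}(1+v_a(x))\le1+\ell(\theta,a)\le Ce^{\lambda|\theta-x|}(1+v_a(x)).
\end{equation}
By \eqref{mod} and \eqref{der}, $|\nabla v_a|+|\nabla^2v_a|\le C(1+v_a(x))$ on $\Ball(x,1)$. Applying this to nearly optimal actions shows that $V$ is Lipschitz.

Write $a=\delta(x)$ and $a'=\delta'(x)$. If $v_{a'}(x)\le\Lambda$, let $\psi=\ell(\theta,a')-\ell(\theta,a)$. Otherwise let $\psi=c_0\Lambda e^{-\lambda|\theta-x|}-1-\ell(\theta,a)$. Since $E_xe^{-\lambda|\theta-x|}\ge c$, we can fix $\Lambda\ge\sup V$ so large that $r\ge1$ in the second case. All assertions but \eqref{margin} now follow from \eqref{temp}. In particular, $r$ and $F$ are bounded.

Fix a coordinate vector $e$ and $0<h\le1$, and put $\Gamma(x)=2V(x)-V(x+he)-V(x-he)$. In the first case $F(x)=\nabla v_{a'}(x)-\nabla v_a(x)$ by \eqref{der}, and Taylor's formula gives
\begin{align*}
V(x\pm he)&\le v_{a'}(x\pm he)\le V(x)+r(x)\pm he\cdot\nabla v_{a'}(x)+Ch^2,\\
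V(x\mp he)&\le v_a(x\mp he)\le V(x)\mp he\cdot\nabla v_a(x)+Ch^2 .
\end{align*}
Adding these,
\begin{equation}\label{pt}
h\,|e\cdot F(x)|\le r(x)+\Gamma(x)+Ch^2 .
\end{equation}
The same calculation with $a'=a$ shows that $\Gamma\ge-Ch^2$ in either case. So \eqref{pt} also holds in the second case, where $h|F|\le1+Ch^2\le r+Ch^2$.

Along a segment of $I$ parallel to $e$, parametrized by $[0,1]$, the second difference telescopes:
\[
\int_0^1\Gamma(z)\,dz=\int_0^h\{V(z)-V(z-h)\}\,dz-\int_1^{1+h}\{V(z)-V(z-h)\}\,dz\le Ch^2 .
\]
Integrating \eqref{pt} and summing over $e$ gives $h\int_I|F|\le C(\int_Ir+h^2)$. Take $h^2=\int_Ir/(1+\|r\|_\infty)$, or let $h\to0$ if this vanishes. \done

\paragraph{Theorem 2:} In the normal model with a moderate prior, the following are equivalent.
\begin{itemize}
\item[(i)] Condition (C2) holds.
\item[(ii)] For every tempered loss, every posterior predictive rule is admissible.
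\item[(iii)] For every bounded loss with a unique posterior predictive rule, that rule is admissible.
\end{itemize}
If they fail, there is a bounded loss whose unique posterior predictive rule is strictly improved at every $\theta$ by another rule.

\paragraph{Proof:} Clearly (ii) implies (iii).

\medskip\noindent\textit{(i) implies (ii).} The argument is the method of [Blyth], with squared test functions as in [Brown 1971]. Let $\delta$ be a posterior predictive rule. Its risk is bounded, by \eqref{temp}. Suppose that $\Delta=R(\cdot,\delta')-R(\cdot,\delta)\le0$, and take $\psi,r,F$ from Lemma 2.

Let $\kappa$ be a smooth probability density supported in $\Ball(0,1)$. Put $w=\kappa*w_n$ and $\epsilon_n=\int\En(w_n)m$. Then $w\to1$ everywhere as $n\to\infty$, and $\En(w)\le\kappa*\En(w_n)$. The function $S_j(x)=\sup_{\Ball(x,j)}\En(w)$ is at most $C\int_{\Ball(x,j+1)}\En(w_n)$. Hence, by \eqref{mod},
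\begin{equation}\label{sj}
\int S_j\,m\le Ce^{Cj}\epsilon_n,\qquad j=1,2,\dots
\end{equation}
Since $|\nabla^2(w^2)|\le2\En(w)$, expanding $w(\theta)^2$ about $x$ gives
\[
E_x[w(\theta)^2\psi]=w^2r+2w\nabla w\cdot\{F+r\,(E_x\theta-x)\}+T(x),
\]
where
\[
|T(x)|\le C\sum_{j\ge1}j^2e^{\lambda j}\,Q_x(|\theta-x|\ge j-1)\,S_j(x).
\]
These posterior tails decay faster than any exponential, uniformly in $x$. So $\int|T|m\le C\epsilon_n$ by \eqref{sj}. Since $r$ and $E_x\theta-x$ are bounded,
\[
2w|\nabla w|\,r\,|E_x\theta-x|\le\tfrac14w^2r+C|\nabla w|^2 .
\]
Tile $\R^d$ by unit cubes $I$, and put $w_I=\inf_Iw$, $m_I=\inf_Im$ and $G_I=\sup_I|\nabla w|$. By \eqref{margin} and the boundedness of $r$,
\[
\int_I2w|\nabla w||F|\,m\le Cm_I(w_I+G_I)G_I\Big(\int_Ir\Big)^{1/2}\le\frac14\int_Iw^2r\,m+Cm_IG_I^2 .
\]
Moreover $\sum_Im_IG_I^2\le\int S_d\,m\le C\epsilon_n$. Fubini's theorem applies to $w(\theta)^2\psi$ because $w$ has compact support. Therefore
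\[
0\ge\int w^2\Delta\,d\nu\ge\int E_x[w(\theta)^2\psi]\,m\,dx\ge\frac12\int w^2r\,m\,dx-C\epsilon_n .
\]
Fatou's lemma gives $\Delta=0$ $\nu$-a.e.\ and $r=0$ a.e. The latter forces $v_{\delta'(x)}(x)\le\Lambda$ a.e. Thus, for almost all $x$, the losses of both rules are at most $Ce^{C|y-x|}$. Both risks are then continuous by dominated convergence, and full support gives $\Delta\equiv0$.

\medskip\noindent\textit{(iii) implies (i).} Suppose (C2) fails. A loss difference with negative risk is found by duality, as in [Stein 1955], and is then embedded in a prediction problem.

\medskip\noindent\textit{Step 1: candidate loss differences.} Put $\gamma(z)=\exp\{-|z|^2/(2+2\tau^2)\}$, and use Lemma 1 with $s^{-2}=1+(1+\tau^2)^{-1}$. Then
\[
\gamma(\theta-x)Q_x(d\theta)=N(x)q_x(\theta)\nu(d\theta),\qquad N(x)=E_x\gamma(\theta-x)\in[c,1].
\]
By \eqref{mod} and \eqref{der}, $t$ is a smooth bi-Lipschitz diffeomorphism of $\R^d$, and $t(x)-x$ is bounded. Let $D=s^2\Sigma^{-1}\nabla$. This is differentiation in the mean coordinate: if $u=U\circ t$, then $Du=(\nabla U)\circ t$ and $D^2u=(\nabla^2U)\circ t$. The matrices $\Sigma^{\pm1}$ and their first derivatives are bounded.

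For a bounded field $\omega=(r(x),F(x),H(x))$ of scalars, vectors and matrices, define
\[
\psi_\omega(\theta,x)=\frac{\gamma(\theta-x)}{N(x)\,q_x(\theta)}\,(r+F\cdot D+H:D^2)\,q_x(\theta),\qquad
\Delta_\omega(\theta)=\int\psi_\omega(\theta,x)\varphi_1(x-\theta)\,dx .
\]
By \eqref{der}, $\psi_\omega$ is $\gamma(\theta-x)$ times a polynomial in $\theta-x$ of degree at most two, with bounded coefficients. So $\psi_\omega$ is bounded and $\Delta_\omega$ is continuous. If $g$ has polynomial growth and $u(x)=\int gq_x\,d\nu$, then
\begin{equation}\label{key}
E_x[g(\theta)\psi_\omega(\theta,x)]=ru+F\cdot Du+H:D^2u .
\end{equation}

Let $\Omega$ be the set of fields with $|F|^2\le r\le1$ and $|H|\le1$. It is convex and weak$^*$ compact in $L^\infty$. Let $\mathcal G$ be the cone of continuous, compactly supported $g\ge0$. For $g\in\mathcal G$, \eqref{key} bounds $u$, $|Du|$ and $|D^2u|$ by $CE_xg$, which is $m$-integrable. Thus
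\[
\omega\mapsto\int g\Delta_\omega\,d\nu=\int(ru+F\cdot Du+H:D^2u)\,m\,dx
\]
is weak$^*$ continuous. Minimizing pointwise, its minimum over $\Omega$ is $-J(g)$, where
\[
J(g)=\int(j_u+|D^2u|)\,m\,dx,\qquad j_u=\max_{0\le f\le1}\{f|Du|-f^2u\}.
\]

\medskip\noindent\textit{Step 2: a lower bound for $J$.} Let $g\in\mathcal G$ be nonzero, so that $u>0$. Where $|Du|\le2u$, one has $j_u=|Du|^2/(4u)$. Elsewhere $j_u=|Du|-u\ge|Du|/2\ge u$, and the Cauchy--Schwarz inequality and \eqref{der} give
\[
\frac{|\nabla u|^2}{u}\le s^{-4}\int g|\theta-t|^2q_x\,d\nu=\operatorname{tr}\nabla^2u+s^{-4}u\operatorname{tr}\Sigma\le C(|D^2u|+|Du|+u).
\]
In both cases $|Du|^2/u\le C(j_u+|D^2u|)$. Put $U=u\circ t^{-1}$. Changing variables and using $m\circ t\asymp m$,
\begin{equation}\label{coer}
\int\Big(\frac{|\nabla U|^2}{U}+|\nabla^2U|\Big)m\,dx\le CJ(g).
\end{equation}

For each $k\ge1$ there is $c_k\in(0,1]$ with $J(g)\ge c_k\int_{\Ball(0,k)}U$ on $\mathcal G$. To see this, suppose instead that $J(g_n)\to0$ while $U_n$ has average $1$ on $\Ball(0,k)$. By \eqref{coer}, $\nabla\sqrt{U_n}\to0$ in $L^2_{\rm loc}$. Poincar\'e's inequality and the normalization give $\sqrt{U_n}\to1$ in $L^2_{\rm loc}$, and hence a.e.\ along a subsequence. Each $U_n$ tends to zero at infinity, by \eqref{mod}. Take a smooth $\Phi:\R\to[0,1]$ that is $0$ below $1/4$ and $1$ above $1/2$. Then $w_n=\Phi(U_n)$ has compact support, $w_n\to1$ a.e., and
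\[
\En(w_n)\le C(|\nabla U_n|^2/U_n+|\nabla^2U_n|).
\]
By \eqref{coer} this gives (C2), a contradiction.

Sum these bounds with weights $2^{-k}$ and change variables back. The result is a function $\epsilon:\R^d\to(0,1]$ such that
\begin{equation}\label{low}
J(g)\ge2\int\epsilon\,u\,m\,dx\qquad\text{for all }g\in\mathcal G .
\end{equation}

\medskip\noindent\textit{Step 3: a negative risk difference.} The minimax theorem of [Fan] allows $\min_\omega$ and $\sup_g$ to be exchanged for a function on a product of convex sets that is affine in each variable, when the $\omega$-set is compact Hausdorff and the function is continuous in $\omega$. Apply it to $\int g\Delta_\omega\,d\nu+2\int\epsilon um$. By \eqref{low}, some $\omega^*\in\Omega$ makes this expression nonpositive for every $g\in\mathcal G$. For $\omega=\omega^*+(\epsilon,0,0)$ it follows that
\[
\int g\Delta_\omega\,d\nu\le-\int\epsilon um\,dx=-\int g\zeta\,d\nu,\qquad \zeta(\theta)=\int\epsilon(x)q_x(\theta)m(x)\,dx .
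\]
The function $\zeta$ is positive, and it is continuous because $m\asymp m_s$. By full support, $\Delta_\omega\le-\zeta<0$ everywhere. After a change on a null set, $\omega=(r,F,H)$ satisfies $0<r\le2$, $|F|^2\le r$ and $|H|\le1$ everywhere.

\medskip\noindent\textit{Step 4: the loss.} Put $f_z(x)=E_x\psi_\omega(\theta,z)$. These functions and their first two derivatives in $x$ are uniformly bounded. Take $g=1$ and $g=\theta_i$ in \eqref{key}; in the latter case $u=t_i$ and $D^2u=0$. This gives
\[
f_z(z)=r(z),\qquad \nabla f_z(z)=F(z)+r(z)\{t(z)-E_z\theta\}.
\]
Hence $|\nabla f_z(z)|\le C\sqrt{r(z)}$, and
\begin{equation}\label{fz}
f_z(x)\ge r(z)/2-C\min(|x-z|^2,1).
\end{equation}
The functions $\gamma\times(\text{polynomial of degree}\le2)$ are spanned by the derivatives of $\gamma$ of order at most two, and $\gamma$ is a multiple of $\varphi_\tau*\varphi_1$. Using the corresponding derivatives of $\varphi_1$ yields a bounded function $h$ with $E[h(Y,z)\mid\theta]=\psi_\omega(\theta,z)$.

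Let $p_z$ be the posterior predictive density at $X=z$. These densities are uniformly bounded, and
\begin{equation}\label{sep}
\|p_x-p_z\|_2\ge c\min(|x-z|,1).
\end{equation}
To prove \eqref{sep}, choose $\rho$ so that $p_z$ gives $\Ball(z,\rho)$ mass at least $3/4$ for every $z$. If $|x-z|>2\rho$, then $p_z-p_x$ has integral at least $1/2$ on that ball, and Cauchy--Schwarz applies. If $|x-z|\le2\rho$, integrate \eqref{der} with $s=1$ along the segment from $z$ to $x$. By \eqref{mod},
\[
\Big|\int(y-z)(p_x-p_z)\,dy\Big|=|E_x\theta-E_z\theta|\ge c_1|x-z|,\qquad \int|y-z|^2|p_x-p_z|\,dy\le C_1|x-z| .
\]
The region $|y-z|>2C_1/c_1$ contributes at most $c_1|x-z|/2$ to the first integral. Cauchy--Schwarz on its complement gives \eqref{sep}.

Now take actions $(z,\iota)\in\R^d\times\{0,1\}$, and perturb the quadratic scoring rule (see [Gneiting and Raftery]):
\[
L((z,\iota),y)=\Lambda_1\{\|p_z\|_2^2-2p_z(y)\}+\iota\,h(y,z)+\Lambda_2 .
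\]
This loss is bounded, and $\Lambda_2$ is chosen to make it nonnegative. It satisfies
\[
v_{(z,\iota)}(x)-v_{(x,0)}(x)=\Lambda_1\|p_z-p_x\|_2^2+\iota f_z(x).
\]
For large $\Lambda_1$, \eqref{fz} and \eqref{sep} make this positive unless $(z,\iota)=(x,0)$. So $\delta(x)=(x,0)$ is the unique posterior predictive rule. The rule $\delta'(x)=(x,1)$ has $R(\theta,\delta')-R(\theta,\delta)=\Delta_\omega(\theta)<0$ for every $\theta$. \done

\paragraph{Corollary:} In the normal model, let the prior have a positive, locally integrable density $\pi$ with $\pi(\theta)\asymp|\theta|^{-\beta}$ for $|\theta|\ge1$. Then (C1) holds if and only if $\beta>d-1$, and (C2) holds if and only if $\beta>d-2$.

\paragraph{Proof:} The prior is moderate with $b=2$, and $m(x)\asymp(1+|x|)^{-\beta}$ by Lemma 1.

For a fixed cutoff $w$ equal to $1$ near the origin, $w_n(x)=w(x/n)$ has $\int\En(w_n)m=O(n^{d-2-\beta})$. This gives (C2) when $\beta>d-2$. If $\beta\le d-2$, then $z^{d-1}m(ze)\ge cz$ for unit vectors $e$ and $z\ge1$. Any smooth compactly supported $w$ satisfies $w(\rho e)=\int_\rho^\infty(z-\rho)\,\partial_z^2w(ze)\,dz$. Hence $\int_{1\le|x|\le2}w\le C\int|\nabla^2w|m$, which rules out (C2).

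For $A_n=B_n=\Ball(0,n)$ and standard normal $Z$, the cut has mass at most
\[
\int\pi(\theta)\Pr(|Z|\ge\big||\theta|-n\big|)\,d\theta=O(n^{d-1-\beta}).
\]
This gives (C1) when $\beta>d-1$. Let $\beta\le d-1$ and $\nu(A)<\infty$, and put $w=\kappa*1_A$ with $\kappa$ as above. Then $\nabla w(x)=\int\{1_A(\theta)-1_B(x)\}\nabla\kappa(x-\theta)\,d\theta$, so
\[
\int_{|x|\ge2}|\nabla w|\,m\le C\mu(\partial(A,B)),\qquad\int_{|x|\ge2}w\,m\le C\nu(A)<\infty .
\]
Since $z^{d-1}m(ze)\ge c$ for $z\ge1$, the second bound shows that $\liminf w=0$ along almost every ray. Integration along rays then gives $\int_{2\le|x|\le3}w\le C\mu(\partial(A,B))$, which rules out (C1). \done

\paragraph{Example:} If ties are allowed, the failure of the flat prior in the plane has an elementary illustration. The task is to cover $Y$ with a congruent copy of a given noncircular ellipse, and the loss is noncoverage. By the inequality of [Anderson] and rotational symmetry, every copy centered at $X$ is optimal a posteriori. Yet \emph{pointing the long axis at the origin gives strictly higher coverage, at every $\theta$, than any fixed orientation.}

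To verify this, let $\rho=|X-\theta|$, and let $\alpha\in[0,\pi/2]$ be the angle between the long axis and the line through $X$ and $\theta$. The circle of radius $z$ about $X$ meets the ellipse in the directions within some angle $a_z\in[0,\pi/2]$ of that axis. Its contribution to the conditional coverage is $\int_{-a_z}^{a_z}\cosh\{\rho z\cos(\vartheta-\alpha)/\tau^2\}\,d\vartheta$, times a positive factor free of $\alpha$. The derivative in $\alpha$ is negative when $0<\alpha,a_z<\pi/2$, because $\cos^2(\alpha+a_z)<\cos^2(\alpha-a_z)$. So the conditional coverage strictly decreases in $\alpha$.

Given $\rho$, a fixed orientation makes $\alpha$ uniform. For the radial orientation, rotate $X-\theta$ onto the first axis. Then $\alpha$ is the acute angle, seen from the origin, between that axis and a uniform point of the circle with center $(\rho,0)$ and radius $|\theta|$. If $\rho<|\theta|$, this angle is again uniform, since the angle between two chords is half the sum of the intercepted arcs. If $\rho>|\theta|$, then for $0<a<\pi/2$,
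\[
\Pr(\alpha\le a\mid\rho)=\tfrac2\pi\arcsin\min(1,\rho\sin a/|\theta|)>\tfrac2\pi a ,
\]
where the minimum is $1$ if $\theta=0$. The event $\rho>|\theta|$ always has positive probability, and the claim follows.

\paragraph{Theorem 3:} Let $X=\theta+Z$ and $Y=\theta+Z'$, where $Z$ and $Z'$ are independent with a common density on $\R^d$, and let the prior be Lebesgue measure. Every posterior predictive rule is admissible for every bounded loss if and only if $d=1$ and $Z$ is normal. In all other cases, there is a bounded loss whose unique posterior predictive rule is strictly improved at every $\theta$ by another rule.

\paragraph{Proof:} If $Z$ is normal, an affine change of coordinates reduces the claim to Theorem 2 and the Corollary with $\beta=0$. Otherwise some projection $e\cdot Z$ is not normal. Using a loss that depends only on $e\cdot y$ reduces the problem to $d=1$. The construction below combines switching between tied rules, as in [Blackwell] and [Farrell], with a band-limited form of the normal characterization in [Stein 1972].

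Let $\chi$ be the characteristic function of $Z$, and let $O$ be a symmetric open interval on which $\chi\ne0$. Let $\mathcal S$ be the space of real functions $k(z)=\int b(\xi)e^{i\xi z}d\xi$ with $b\in C_c^\infty(O)$. These are Schwartz functions. For $k\in\mathcal S$, the bounded real function $\tilde k(z)=\int b(\xi)e^{i\xi z}\chi(-\xi)^{-1}d\xi$ satisfies $E[\tilde k(z-Y)\mid\theta]=k(z-\theta)$.

There is $k\in\mathcal S$ with
\begin{equation}\label{stein}
Ek(Z)=0,\qquad Ek'(Z)=0,\qquad E[Zk(Z)]=1 .
\end{equation}
Otherwise, linear algebra gives real $\alpha_0,\alpha_1$ with $E[Zk(Z)]=\alpha_0Ek(Z)+\alpha_1Ek'(Z)$ on $\mathcal S$, and so on its complex span. In other words, $i\int b'\chi=\int b\,(\alpha_0+i\alpha_1\xi)\chi$ for all $b\in C_c^\infty(O)$. Thus $\chi'=(i\alpha_0-\alpha_1\xi)\chi$ as distributions on $O$, and $\chi(\xi)=\exp(i\alpha_0\xi-\alpha_1\xi^2/2)$ there. Since $|\chi|\le1$, we have $\alpha_1\ge0$. Then $Z$ has all the moments of $N(\alpha_0,\alpha_1)$, and these determine its law. This is a contradiction.

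Choose also $k_1\in\mathcal S$ with $Ek_1(Z)=1$. For $0<\eta\le1$, put $\epsilon(z)=\eta^2/(1+\eta^2z^2)$. For $(z,\iota)\in\R\times\{0,1\}$, define the bounded loss
\[
L((z,\iota),y)=-\Lambda_1e^{-(z-y)^2/2}+\iota\{\epsilon(z)\tilde k_1(z-y)-\arctan(\eta z)\tilde k(z-y)\}+\Lambda_2 ,
\]
where $\Lambda_2$ makes it nonnegative. The posterior law of $\theta$ is that of $x-Z$. With $h=z-x$,
\begin{align*}
v_{(z,\iota)}(x)-v_{(x,0)}(x)={}&\Lambda_1\int(1-\cos\xi h)|\chi(\xi)|^2\varphi_1(\xi)\,d\xi\\
&+\iota\{\epsilon(z)Ek_1(h+Z)-\arctan(\eta z)Ek(h+Z)\}.
\end{align*}
The integral is at least $c\min(h^2,1)$, because $|\chi|$ is bounded below near $0$. Taylor's formula and \eqref{stein} give $|Ek(h+Z)|\le C\min(h^2,1)$. Likewise $Ek_1(h+Z)\ge\frac12-C\min(h^2,1)$. So for large $\Lambda_1$, the unique posterior predictive rule is $\delta(x)=(x,0)$.

For $\delta'(x)=(x,1)$,
\[
R(\theta,\delta')-R(\theta,\delta)=E[\epsilon(\theta+Z)k_1(Z)]-E[\arctan(\eta(\theta+Z))\,k(Z)].
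\]
The function $\arctan(\eta z)$ has first derivative $\epsilon(z)/\eta$, and its second derivative is at most $\epsilon(z)$ in absolute value. Also $\epsilon(\theta+z)\le2(1+z^2)\epsilon(\theta)$. Expand about $\theta$ and use \eqref{stein}. Since $k$ and $k_1$ decay rapidly,
\[
R(\theta,\delta')-R(\theta,\delta)\le(C-1/\eta)\,\epsilon(\theta),
\]
with $C$ independent of $\theta$ and $\eta$. For small $\eta$ this is negative everywhere. \done

\section{Discussion}
Propriety in the theorem of [Gopalan] can be relaxed, and the results above say exactly how far in three settings. A cut condition governs arbitrary predictands. A second-order condition governs an independent normal future, because tilting a normal posterior by a linear exponent is the same as moving the observation. Theorem 3 shows that, for the flat prior, no other location family gains the guarantee in this way.

The action spaces in the counterexamples of Theorems 2 and 3 are Borel isomorphic to $\R^d$. Both theorems therefore remain exact when only measurable point prediction losses $L(\hat y,y)$ are considered. The flat prior for a normal mean in the plane has a recurrent Eaton chain, namely a planar Gaussian random walk. So quadratic regularity in [Eaton] cannot be replaced by boundedness of the loss, even together with uniqueness of the rule.

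The conditions concern all losses at once, and a prior that fails them may still be satisfactory for a particular loss, as the harmonic prior is for squared error. Theorem 2 does not cover priors that are not moderate, or the logarithmic score over all densities, which is not tempered.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\small
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \textit{Proc. Amer. Math. Soc.} 6.
\item Blackwell, D. (1951). On the translation parameter problem for discrete variables. \textit{Ann. Math. Statist.} 22.
\item Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \textit{Ann. Math. Statist.} 22.
\item Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. \textit{Ann. Math. Statist.} 37.
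\item Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \textit{Ann. Math. Statist.} 42.
\item Brown, L. D. and Fox, M. (1974). Admissibility of procedures in two-dimensional location parameter problems. \textit{Ann. Statist.} 2.
\item Brown, L. D., George, E. I. and Xu, X. (2008). Admissible predictive density estimation. \textit{Ann. Statist.} 36.
\item Druilhet, P. and Saint Loubert Bi\'e, E. (2026). Inconsistency between frequentist and Bayesian inference, approximation of improper priors and permissible priors. arXiv:2610.26422.
\item Duanmu, H., Roy, D. M. and Schrittesser, D. (2021). Admissibility is Bayes optimality with infinitesimals. arXiv:2112.14257.
\item Eaton, M. L. (1992). A statistical diptych: admissible inferences---recurrence of symmetric Markov chains. \textit{Ann. Statist.} 20.
\item Fan, K. (1953). Minimax theorems. \textit{Proc. Nat. Acad. Sci. USA} 39.
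\item Farrell, R. H. (1964). Estimators of a location parameter in the absolutely continuous case. \textit{Ann. Math. Statist.} 35.
\item Ford, L. R. and Fulkerson, D. R. (1956). Maximal flow through a network. \textit{Canad. J. Math.} 8.
\item Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. \textit{J. Amer. Statist. Assoc.} 102.
\item Gopalan, G. (2015). Admissibility of a posterior predictive decision rule. arXiv preprint.
\item Heath, D. and Sudderth, W. (1978). On finitely additive priors, coherence, and extended admissibility. \textit{Ann. Statist.} 6.
\item Li, X. and Komaki, F. (2026). Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374.
\item Stein, C. (1955). A necessary and sufficient condition for admissibility. \textit{Ann. Math. Statist.} 26.
\item Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \textit{Proc. Sixth Berkeley Symp.} 2.
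\item Stone, M. (1976). Strong inconsistency from uniform priors. \textit{J. Amer. Statist. Assoc.} 71.
\item Takanashi, K. and McAlinn, K. (2026). An entropy-energy identity for predictive Kullback--Leibler regret in infinitely divisible location models. arXiv:2605.27253.
\end{list}
\end{document}
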